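\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition}{Definition}
\newtheorem*{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{How Large a Crowd Does Efficient PAC Learning Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study PAC learning from a finite crowd of workers with persistent classification noise, when the learner can fit a concept only to noise-free data. For every crowd, we characterize the trade-off between the number of such fits and the number of labeling tasks. If $\Lambda$ is the sum of the workers' log-odds of being correct, then learning a class of VC dimension $d$ to error $\epsilon$ takes $(1+e^{-\Lambda}/\epsilon)^{\Theta(d)}$ fits. With subexponentially many fits, the optimal number of tasks is $d$ times the cost of a search problem that involves only the crowd. Both statements are tight up to a factor $O(\log(1/\epsilon))$ and the constant in the exponent of the number of fits. They determine the necessary number of identical workers up to an additive constant. They also show that the known savings from finding an expert in a weak crowd disappear under this computational restriction. Assuming that learning parity with noise over large fields is hard, the task lower bound extends, with a polynomial loss in $d$, to all polynomial-time learners of hyperplanes.
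\end{abstract}

\section{Introduction and previous work}

\subsection{Overview}

Heinecke and Reyzin~\cite{HR} consider a finite crowd in which worker $i$ mislabels each example with probability $\eta_i$ and never changes an answer. Their algorithm finds a good worker and gives that worker most of the labeling. The leading term $d/\epsilon$ of their task bound then depends on the best noise rate in the crowd, where the baseline depends on the average.

Their last step minimizes disagreements with a noisy sample, which they assume can be done efficiently. Noise-free learning needs much less, namely a \emph{consistency oracle} that finds a concept making no mistakes on a sample. Awasthi et al.~\cite{ABHM} showed that a crowd can make the consistency oracle sufficient, but they draw on an unlimited supply of workers. A finite crowd can provide only a bounded amount of evidence about any one example. We ask which crowds make learning with noise as easy as learning without it, and at what cost in tasks.

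\paragraph{Workers.}
Call $\Lambda=\sum_i\ln\frac{1-\eta_i}{\eta_i}$ the \emph{strength} of the crowd. The number of oracle calls needed is
\[
(1+e^{-\Lambda}/\epsilon)^{\Theta(d)},
\]
up to a factor $O(\log(1/\epsilon))$ (Theorem~\ref{thm:calls}). Consequently, the strength required for a budget of $T$ calls is $\ln\frac{d}{\epsilon\ln T}\pm O(1)$ over essentially the whole range $T\le 2^d$.

\paragraph{Tasks.}
Suppose that an $\epsilon$ fraction of all examples are positive. Let $S_W(\epsilon,\kappa)$ be the number of tasks that the crowd $W$ needs to find one example that is positive with odds $\kappa$ to $1$. Learning with $2^{\Theta(d/\kappa)}$ oracle calls takes
\[
d\cdot S_W(\epsilon,\kappa)
\]
tasks, up to a factor $O(\log(1/\epsilon))$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In several natural cases the two bounds agree up to a constant.

\medskip
The main consequence concerns the crowd that motivates~\cite{HR}, a few imperfect experts among many weak workers. Unless the learner makes exponentially many calls, $d/\epsilon$ is multiplied by the noise penalty of the \emph{weak} workers, even if the experts are identified in advance. Theorem~\ref{thm:lpn} shows that this obstacle persists outside the oracle model, under a cryptographic assumption.

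\subsection{Previous work}

\paragraph{Classification noise.}
Angluin and Laird~\cite{AL} showed that minimizing disagreements learns under classification noise. Parities are the standard example of a class for which consistency is easy and learning with noise appears hard~\cite{BKW}. Two general reductions to noise-free learning are relevant. Kearns and Li~\cite{KL} tolerate a small noise rate by resampling until a sample is clean, an idea that also underlies Prange's decoder~\cite{Prange}; we use it too. Hopkins et al.~\cite{HKLM} tolerate general noise by enumerating exponentially many labelings of a sample. Theorem~\ref{thm:calls} covers the range between these two extremes and supplies a matching lower bound.

\paragraph{PAC learning in crowdsourcing.}
The closest algorithm to ours is that of Awasthi et al.~\cite{ABHM}, which Zeng and Shen~\cite{ZS} extend to noisy workers with an adversarial majority. We take from it the plan of boosting a noise-free learner while a sequential filter looks for mistakes. With $m_\epsilon=(d/\epsilon)\log(1/\epsilon)$, it uses $O(m_\epsilon+m_{\sqrt\epsilon}\log m_\epsilon)$ tasks at constant confidence. Section~\ref{sec:massart} improves this to $O(d/\epsilon+d\log(2d)\log(1/\epsilon))$. We know of no earlier lower bound on the crowd size or the number of tasks that such algorithms need for computational reasons.

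\paragraph{Label aggregation and sequential search.}
In the model of Dawid and Skene~\cite{DS}, optimal error rates for labeling a given set of examples are known~\cite{KOS,GLZ}. A learner may discard examples, and this leads to different thresholds. Our search cost is a version of the quickest search problem~\cite{LPXG,MTN} in which observations differ in quality and each is available only once.

\paragraph{Boosting.}
We boost by filtering~\cite{Schapire,Freund}, with exponential weights~\cite{FS} that are truncated in the spirit of~\cite{DW}. What we add is a truncation schedule that first widens and then narrows, so that only a constant number of rounds search for mistakes of any given rarity. Kalai and Servedio~\cite{KS} showed that black-box boosting cannot in general push the error below the noise rate. Our lower bounds concern a different oracle, and they place the barrier at a combined noise rate $e^{-\Lambda}$ of about $\epsilon/d$.

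\section{Model and preliminaries}

Let $\cC$ be a class of functions $X\to\{-1,+1\}$ of VC dimension at most $d$, let $c\in\cC$ be the target, and let $\cD$ be a distribution on $X$. Throughout, $0<\epsilon\le1/4$. The crowd $W$ consists of $n$ workers with noise rates $0\le\eta_1\le\dots\le\eta_n<1/2$. We write
\[
\theta_i=1-2\eta_i,\qquad \lambda_i=\ln\frac{1-\eta_i}{\eta_i},\qquad \Lambda_k=\sum_{i\le k}\lambda_i,\qquad \Lambda=\Lambda_n .
\]

A \emph{task} asks one worker to label one drawn example. The answer of worker $i$ is wrong with probability $\eta_i$, independently across workers and examples, and asking again returns the same answer. As in~\cite{AL}, separate draws count as separate examples. This convention matters only when a point is drawn twice, which has vanishing probability in our lower bounds. The rates are known until Section~\ref{sec:unknown}.

A \emph{call} gives the consistency oracle a finite set of points, labeled however the learner likes. The oracle returns a concept in $\cC$ that agrees with all the labels, or reports that there is none.

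\begin{definition}[Learner]
A learner knows $d$, $\epsilon$ and $W$, and accesses $\cC$ only through calls. It has budgets for calls, tasks and unlabeled draws, all fixed by $d$, $\epsilon$ and $W$. The budget for draws may be arbitrarily large. For every $X$, $\cC$, $c$, $\cD$ and valid oracle, it must output a classifier of error at most $\epsilon$ with probability at least $3/4$. The classifier need not belong to $\cC$.
\end{definition}

For a sequence $\omega$ of answers about one example, let $P_+(\omega)$ and $P_-(\omega)$ be its probabilities under the two possible labels. Its \emph{likelihood ratio} is $P_+(\omega)/P_-(\omega)$.

A \emph{test} is a randomized procedure that adaptively asks distinct workers about one example and then passes or rejects it. It sees the answers but not the example. Let $\beta$ and $\alpha$ be the probabilities that it passes a positive and a negative example, respectively. Let $\tau_+$ and $\tau_-$ be the expected numbers of tasks in these two cases.

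\begin{definition}[Search cost]
For $p,\kappa>0$,
\[
S_W(p,\kappa)=\inf\left\{\frac{\tau_-/p+\tau_+}{\beta}\ :\ \text{tests with }\beta>0\text{ and }\beta\ge\frac{\kappa}{p}\,\alpha\right\},
\]
where the infimum of the empty set is $\infty$.
\end{definition}

The search cost is nonincreasing in $p$ and nondecreasing in $\kappa$. Since the constraint depends only on $\kappa/p$,
\begin{equation}\label{eq:scale}
S_W(p/u,\kappa/u)\le u\,S_W(p,\kappa)\qquad\text{for all }u\ge1 .
\end{equation}

\subsection{Baseline approaches}

The first baseline uses one call. It takes a majority vote on each of $\tilde O(d/\epsilon)$ examples, with enough voters that every label is correct. For workers of equal bias $\theta$, this needs $O(\theta^{-2}\log(d/\epsilon))$ workers and $\tilde O(d/(\epsilon\theta^2))$ tasks.

The second baseline uses one worker. The best worker labels $m=\tilde O(d/(\epsilon\theta_1^2))$ examples, as in~\cite{HR}. The learner then minimizes disagreements by listing every labeling of the sample that $\cC$ allows, which takes $m^{O(d)}$ calls.

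\section{Crowdsourced learning with a consistency oracle}

\begin{algorithm}[h]
\caption{Oracle-efficient crowd learning (informal)}
\textbf{Input}: a crowd $W$, unlabeled examples, a consistency oracle\\
\textbf{Output}: a classifier, after $O(\log(1/\epsilon))$ rounds of the following steps\\
\nl use a test to collect $O(d)$ examples from the current boosting distribution, nearly all of them correctly labeled\\
\nl call the oracle on random halves of this pool until it returns a concept\\
\nl add the concept to a running score; clip large scores in the first half of the rounds, and retire points with large scores in the second half\\
\end{algorithm}

We take the three steps in order, and then prove the lower bounds.

\subsection{Certifying labels}

The following estimates let us evaluate the search cost. The tests that achieve the upper bounds are explicit.

\begin{lemma}\label{lem:search}
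Let $p\le1$ and $R=\kappa/p\ge2$.
\begin{enumerate}
\item[(a)] $S_W(p,\kappa)$ is finite if and only if $\Lambda\ge\ln R$.
\item[(b)] If $L$ is the likelihood ratio of all $n$ answers, then
\[
\frac{1}{2p\,P_+[L\ge R/2]}\le S_W(p,\kappa)\le\frac{2n}{p\,P_+[L\ge R]}.
\]
\item[(c)] Let $\Pi_t=\prod_{i\le t}(1-\theta_i^2)$. If $K\le n$ and $\Pi_K\le1/(4R)$, then
\[
S_W(p,\kappa)\le\frac8p\sum_{t=0}^{K-1}\Pi_t+2K .
\]
\item[(d)] If $0\le k<n$ and $R\ge4e^{\Lambda_k}$, then
\[
S_W(p,\kappa)\ge\frac{1}{\theta_{k+1}\lambda_{k+1}}\left(\frac{e^{-\Lambda_k}}{4p}+\ln R-\Lambda_k-1\right).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every likelihood ratio is at most $e^\Lambda$, so $\beta/\alpha\le e^\Lambda$. The test that demands a unanimous positive vote attains this ratio.

(b) For the upper bound, ask everyone and pass if $L\ge R$. For the lower bound, take a feasible test, and let $v\le\tau_-$ be the probability that it asks at least one worker. Passes with no question asked, or with $L<R/2$, contribute at most $(R/2)\alpha\le\beta/2$ to $\beta$. The remaining passes contribute at most $vP_+[L\ge R/2]$. Hence $\beta\le2\tau_-P_+[L\ge R/2]$.

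(c) If the best worker is perfect, ask only that worker. Otherwise ask workers $1,\dots,K$ in order, and let $L_t$ be the likelihood ratio after $t$ answers. Reject as soon as $L_t<1/(4\Pi_t)$, and pass if this never happens.

Under $P_+$, the sequence $(L_t\Pi_t)^{-1/2}$ is a nonnegative martingale of mean one, because $2\sqrt{\eta_i(1-\eta_i)}=\sqrt{1-\theta_i^2}$. Rejection requires it to exceed $2$, so $\beta\ge1/2$ by the maximal inequality. By a change of measure, a negative example survives $t$ answers with at most $4\Pi_t$ times the probability that a positive one does. Thus $\alpha\le\beta/R$ and $\tau_-\le4\sum_{t<K}\Pi_t$. Finally, $\tau_+\le K$.

(d) Take a feasible test and condition on the answers $z$ of the best $k$ workers, whether or not it asks them. Let $\alpha_z,\beta_z,\tau_{\pm,z}$ be the conditional parameters. An answer of any other worker has Kullback--Leibler divergence at most $I=\theta_{k+1}\lambda_{k+1}$ between the two labels, in either direction. Write $\kl$ for binary divergence. The chain rule and data processing give
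\begin{align*}
I\tau_{-,z}&\ge\kl(\alpha_z\|\beta_z)\ge(\sqrt{\beta_z}-\sqrt{\alpha_z})^2\ge\beta_z/2-\alpha_z,\\
I\tau_{+,z}&\ge\kl(\beta_z\|\alpha_z)\ge\beta_z\ln(\beta_z/\alpha_z)-\beta_z .
\end{align*}
The probabilities $P_+(z)$ and $P_-(z)$ are within a factor $e^{\Lambda_k}$ of each other. Averaging the first line under $P_-$ gives $I\tau_-\ge e^{-\Lambda_k}\beta/2-\alpha\ge e^{-\Lambda_k}\beta/4$. Averaging the second under $P_+$ and using the log-sum inequality gives $I\tau_+\ge\beta(\ln R-\Lambda_k-1)$.
\end{proof}

\subsection{Weak learning from a nearly clean pool}

A round of boosting is described by an \emph{active set} $A\subseteq X$ with $\cD(A)>0$, and a score $f:A\to[-B,B]$. The learner can evaluate both. An active point has weight $2^{-c(x)f(x)}$, and the total weight is
\[
Z=\E_{x\sim\cD}\big[\mathbf 1_A(x)\,2^{-c(x)f(x)}\big].
\]
The \emph{weighted error} of a classifier is the fraction of $Z$ carried by the points it gets wrong. We aim for expected weighted error at most $\gamma=4^{-4}$.

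For a label $y$, let $\pi_y$ be the distribution whose density with respect to $\cD$ is proportional to $\mathbf 1_A(x)2^{-yf(x)}$. It can be sampled by rejection, without any tasks. Let $\cD_y$ be $\pi_y$ conditioned on $c(x)=y$. This is also the weighted distribution conditioned on the label $y$.

Call $y$ \emph{heavy} if points of label $y$ carry at least $\gamma Z/4$ of the weight. On $A$ we have $2^{-yf}\le4^B2^{-cf}$, so
\begin{equation}\label{eq:prior}
y\text{ heavy}\quad\Longrightarrow\quad\Pr_{x\sim\pi_y}[c(x)=y]\ge p,\qquad\text{where }p=4^{-B-5}.
\end{equation}

We use the following bound of Blumer et al.~\cite{BEHW}. Given $k\ge d$ independent, correctly labeled examples, the probability that some concept consistent with them has error above $\rho$ is at most $2(2ek/d)^d2^{-\rho k/2}$.

\begin{lemma}\label{lem:weak}
Let $\kappa$ exceed a suitable absolute constant, and suppose $S_W(p,\kappa)<\infty$. A classifier of expected weighted error at most $\gamma$ can be found with $O(2^{O(d/\kappa)})$ calls and $O(d\,S_W(p,\kappa))$ expected tasks.
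\end{lemma}

\begin{proof}
Let $\xi=\gamma/8$, and let $M$ be a large constant multiple of $d$. Fix a feasible test whose cost is at most $2S_W(p,\kappa)$. Reversing all signs turns it into a test for the label $-1$.

For each $y$, apply the test for $y$ to fresh samples from $\pi_y$. Stop when $M$ samples have passed or $N=\lceil2M/(p\beta)\rceil$ have been tested. Put those that passed into the pool with label $y$. Then form
\[
G=\left\lceil2^{6M/(\kappa\xi)}\ln(1/\xi)\right\rceil
\]
random subsets of the pool, each containing each member independently with probability $1/2$, and call the oracle on each. Return the first concept obtained, or a constant classifier if there is none.

\emph{Tasks.} Fix $y$. At most $N\le3M/(p\beta)$ examples of the opposite label are tested. Each example of label $y$ passes with probability $\beta$, and at most $M$ pass, so at most $M/\beta$ of them are tested in expectation. The expected cost is at most $3M(\tau_-/p+\tau_+)/\beta$.

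\emph{Error.} We exclude four events, each of probability at most $\xi$.
\begin{enumerate}
\item The pool has more than $F=6M/(\kappa\xi)$ wrong labels. Their expected number is at most $2N\alpha\le6M/\kappa$, whether or not the labels are heavy, so Markov's inequality applies. For large $\kappa$ we have $F\le M/2$.
\item A heavy label gets fewer than $M$ passes. By~\eqref{eq:prior} and a Chernoff bound, this has probability at most $2e^{-M/4}$.
\item There are at most $F$ wrong labels, but every subset contains one. Each subset avoids them all with probability at least $2^{-F}$, so this has probability at most $\xi$.
\item For some $y$ with at least $M/2$ correct members in the pool, some concept consistent with one of the subsets errs on more than $\gamma/4$ of $\cD_y$.
\end{enumerate}
For the fourth event, condition on the true labels, the answers and the coins of the tests. The correct members with label $y$ are then independent samples from $\cD_y$, because answers depend on an example only through its label. A given subset contains at least $M/8$ of them except with probability $e^{-M/16}$. By the bound of Blumer et al., the event therefore has probability at most $2Ge^{-c_1M}$ for an absolute constant $c_1>0$. This is at most $\xi$ when $\kappa$ and $M/d$ exceed suitable constants.

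Outside the four events, the oracle returns a concept that errs on at most $\gamma/4$ of $\cD_y$ for each heavy $y$. At most one label is not heavy, and it contributes at most $\gamma/4$. The expected weighted error is at most $\gamma/2+4\xi=\gamma$.
\end{proof}

\subsection{Boosting with few expensive rounds}

A round with score bound $B$ searches for examples of rarity about $4^{-B}$. We therefore want $4^{-B}=\Omega(\epsilon)$ in every round, and few rounds with $B$ near its maximum. Set
\[
J=\lceil\log_4(40/\epsilon)\rceil,\qquad B_t=\min(t,\,2J-t).
\]
Start with $A=X$ and $f=0$. In round $t=0,\dots,2J-1$, obtain a classifier $h$ for the current $A$ and $f$, and replace $f$ by $f+4h$ on $A$. Then restore the score bound as follows.
\begin{itemize}
\item If $t<J$, clip $f$ to $[-B_{t+1},B_{t+1}]$.
\item If $t\ge J$, remove from $A$ all points with $|f|>B_{t+1}$. Their scores never change again.
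\end{itemize}
Stop early if $\cD(A)=0$. The output is $\mathrm{sign}(f)$, with ties broken arbitrarily. Round $t$ begins with $|f|\le B_t$ on $A$.

\begin{lemma}\label{lem:boost}
If every $h$ has expected weighted error at most $\gamma$, conditionally on the earlier rounds, then the output has expected error at most $2\cdot4^{-J}$.
\end{lemma}

\begin{proof}
Let $Z_t$ be the total weight at the start of round $t$. Adding $4h$ multiplies it in expectation by at most $1/16+16\gamma=1/8$. Clipping raises the weight of any point by at most $2^{-(t+1)}$. Hence $\E Z_{t+1}\le\E Z_t/8+2^{-(t+1)}$ for $t<J$. Since $Z_0=1$, induction gives $\E Z_J\le2\cdot2^{-J}$.

Now consider round $J+i-1$, where $1\le i\le J$. Removing points only lowers the total weight, so after adding $4h$ its expectation is at most $2\cdot2^{-J}8^{-i}$. A misclassified point removed in this round has weight above $2^{J-i}$. The expected mass of such points is therefore at most $2\cdot4^{-J}4^{-i}$.

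Points that are still active at the end have weight one, so their expected mass is at most $2\cdot16^{-J}$. The total is at most $(2/3+1/2)\,4^{-J}$.
\end{proof}

To bound the number of unlabeled draws, we limit the rejection sampler. Suppose that the whole run needs at most $U$ samples from the distributions $\pi_y$ or from $\cD$ conditioned on $A$. Each attempt succeeds with probability at least $\cD(A)4^{-J}$. Allow $\lceil16^J\ln(4^JU)\rceil$ attempts per sample, and if they all fail, stop and output $\mathrm{sign}(f)$.

A stop with $\cD(A)\ge4^{-J}$ has probability at most $4^{-J}$. A stop with smaller $\cD(A)$ adds at most $4^{-J}$ to the error. So the expected error is at most $4\cdot4^{-J}\le\epsilon/10$, and the error exceeds $\epsilon$ with probability at most $1/10$.

\subsection{Total task complexity}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for every crowd $W$ and every $\kappa\ge C$ with $S_W(\epsilon,\kappa)<\infty$. Some learner makes at most $C\,2^{Cd/\kappa}\log_2(1/\epsilon)$ calls and uses at most
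\[
Cd\sum_{j=0}^{\lfloor\log_2(1/\epsilon)\rfloor}S_W(2^j\epsilon,\kappa)\ \le\ 2C\log_2(1/\epsilon)\cdot d\,S_W(\epsilon,\kappa)
\]
tasks.
\end{theorem}

\begin{proof}
Let $u=4^{J+5}\epsilon$, which lies between $40\cdot4^5$ and $160\cdot4^5$. In every round apply Lemma~\ref{lem:weak} with parameter $\kappa/u$. This gives the bound on calls. By~\eqref{eq:scale}, the expected number of tasks in round $t$ is
\[
O\big(d\,S_W(4^{-B_t-5},\kappa/u)\big)=O\big(d\,S_W(4^{J-B_t}\epsilon,\kappa)\big).
\]
Each value of $B_t$ occurs at most twice. The values with $4^{J-B_t}\epsilon\le1$ give terms of the stated sum. There are at most four other values, and by monotonicity their search costs are no larger than any term of the sum.

Abort if the tasks exceed ten times this bound on their expectation. The learner succeeds with probability at least $1-1/10-1/10$.
\end{proof}

Given the tests and an efficient oracle, the running time is polynomial in $1/\epsilon$ and the numbers of calls and tested examples. With a perfect worker the bound is $O(d/\epsilon)$ tasks, which is the optimal noise-free sample complexity~\cite{Hanneke}.

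\subsection{Matching lower bounds}

We first show that no strategy can certify examples much more cheaply than the best single test.

\begin{lemma}\label{lem:sum}
Let $p\le1/2$ and $\kappa\ge1$. Suppose that finitely many examples are independently positive with probability $p$, and that an algorithm learns about their labels only through at most $m$ tasks. The expected number of examples whose likelihood ratio ever reaches $\kappa/p$ is at most $4m/S_W(p,\kappa)$.
\end{lemma}

\begin{proof}
For each index $i$, define a test as follows. It runs the algorithm with its own example in position $i$, and simulates everything else. It passes as soon as the likelihood ratio of that example reaches $\kappa/p$, and rejects if this never happens. Its parameters satisfy $\beta_i\ge(\kappa/p)\alpha_i$.

Example $i$ therefore reaches the threshold with probability $p\beta_i+(1-p)\alpha_i\le2p\beta_i$. If $\beta_i>0$, the test is feasible, and
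\[
p\beta_i\,S_W(p,\kappa)\le\tau_{-,i}+p\tau_{+,i}\le2\big((1-p)\tau_{-,i}+p\tau_{+,i}\big).
\]
The right side is at most twice the expected number of tasks spent on example $i$. Summing over $i$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\kappa\ge1$. For every crowd $W$, a learner that makes at most $\frac14e^{d/(10\kappa)}$ calls needs at least $d\,S_W(\epsilon,\kappa)/64$ tasks. If $S_W(\epsilon,\kappa)=\infty$, there is no such learner.
\end{theorem}

\begin{proof}
Let $\cD$ be uniform on a finite set $X$, whose size will tend to infinity with the budgets fixed. Choose $c$ by making each point positive independently with probability $p=2\epsilon$. Let $\cC$ consist of $c$ and all concepts with fewer than $d$ positive points. Shattering $d+1$ points would require several concepts with at least $d$ positive points, so the VC dimension is at most $d$. With probability $1-o(1)$ all draws are distinct, and we condition on this event.

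Consider a \emph{dummy oracle} that ignores $c$. If a call is contradictory or has at least $d$ distinct positive points, it reports that no concept fits. Otherwise it returns the concept that is positive exactly on the positive points of the call. Let the real oracle behave in the same way, except on a \emph{hit}: a call that has at least $d$ distinct positive points and agrees with $c$.

Run the learner with the dummy oracle, enforcing its budgets. This run coincides with the real one unless it contains a hit. Its output is independent of the labels of the undrawn points, so its error exceeds $\epsilon$ with probability $1-o(1)$. Hence
\begin{equation}\label{eq:hit}
3/4\le\Pr[\text{the dummy run contains a hit}]+o(1).
\end{equation}

Given the full transcript of the dummy run, all calls are determined and the labels are independent. A point with likelihood ratio $L$ is positive with odds $pL/(1-p)\le4\epsilon L$. Call it \emph{certified} if $L\ge\kappa/\epsilon$. An uncertified point is positive with probability at most $4\kappa/(1+4\kappa)\le e^{-1/(5\kappa)}$.

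If fewer than $d/2$ points are certified, each call is a hit with conditional probability at most $e^{-d/(10\kappa)}$. The conditional probability of any hit is then at most $1/4$.

Let $m$ be the task budget. By Lemma~\ref{lem:sum} and~\eqref{eq:scale}, the expected number of certified points is at most
\[
4m/S_W(2\epsilon,2\kappa)\le8m/S_W(\epsilon,\kappa).
\]
If $m<d\,S_W(\epsilon,\kappa)/64$, then $d/2$ or more points are certified with probability at most $1/4$. A hit then has probability at most $1/2$, contradicting~\eqref{eq:hit}.
\end{proof}

When tasks are unrestricted, the strength of the crowd is all that matters.

\begin{theorem}\label{thm:calls}
Let $T^*$ be the least call budget of any learner for the crowd $W$. For an absolute constant $C$,
\[
\frac12\left(1+\frac{e^{-\Lambda}}{4\epsilon}\right)^{d}\le T^*\le C\log_2(1/\epsilon)\left(1+\frac{e^{-\Lambda}}{\epsilon}\right)^{Cd}.
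\]
In particular, if $(C\log_2(1/\epsilon))^2\le T\le2^d$, then the strength needed to learn with $T$ calls is
\[
\ln\frac{d}{\epsilon\ln T}\pm O(1).
\]
\end{theorem}

\begin{proof}
In the preceding proof, every point is positive with odds at most $4\epsilon e^\Lambda$. Each call is therefore a hit with probability at most $(1+e^{-\Lambda}/(4\epsilon))^{-d}$, and~\eqref{eq:hit} gives the lower bound.

For the upper bound, we keep the booster and change its weak learner. Let $p$, $M$ and $\xi$ be as in Lemma~\ref{lem:weak}. If one label is not heavy, a constant classifier has weighted error at most $\gamma/4$. Suppose that both are heavy.

A \emph{batch} consists, for each $y$, of $M$ samples from $\pi_y$ that all workers label $y$. By~\eqref{eq:prior}, each member is correct with odds at least $pe^\Lambda$. Thus $O((1+e^{-\Lambda}/p)^{2M})$ batches include a clean one with probability at least $1-\xi$. Call the oracle on every batch. Its answer on the first clean batch has weighted error at most $\gamma/4$ with probability at least $1-\xi$. A sample receives a unanimous vote for $y$ with probability at least $p2^{-n}$, so we can cap the number of samples at the price of another $\xi$ in failure probability.

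It remains to choose among the returned concepts and the two constant classifiers. The weighted error of $h$, multiplied by $Z/\cD(A)\ge2^{-B}$, equals
\[
\E\left[2^{h(x)f(x)}\,\frac{1-h(x)c(x)}2\ \middle|\ x\in A\right].
\]
Replacing $c(x)$ by the best worker's answer divided by $\theta_1$ gives a bounded, unbiased estimate. With finitely many tasks and no calls, we estimate all these expectations to within $2^{-B}\gamma/8$, with probability at least $1-\xi$. The candidate with the smallest estimate has expected weighted error at most $\gamma/2+4\xi=\gamma$.

In every round $p\ge2^{-18}\epsilon$, so Bernoulli's inequality gives $1+e^{-\Lambda}/p\le(1+e^{-\Lambda}/\epsilon)^{O(1)}$. This proves the upper bound. The last assertion follows by solving both bounds for $\Lambda$, using $\ln(1+x)=\Theta(x)$ for bounded $x\ge0$.
\end{proof}

\subsection{Comparison to the baselines and to other work}

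We begin with experts in a weak crowd.

\begin{corollary}\label{cor:experts}
Fix $\theta_1\in(0,1)$. Suppose that $k\ge1$ experts have bias $\theta_1$ and that all other workers have bias $\theta\le\min(\theta_1,1/2)$.
\begin{enumerate}
\item[(a)] If $\epsilon\le e^{-k\lambda_1}/4$, a learner that makes at most $\frac14e^{d/10}$ calls needs $\Omega\big(e^{-k\lambda_1}d/(\epsilon\theta^2)\big)$ tasks.
\item[(b)] If there are sufficiently many weak workers, then $O(\log(1/\epsilon))$ calls suffice, with
\[
O\left(\frac d\epsilon\left(1+\frac{(1-\theta_1^2)^k}{\theta^2}\right)+\frac{d\log(d/\epsilon)\log(1/\epsilon)}{\theta^2}\right)\text{ tasks.}
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use Theorem~\ref{thm:lower} with $\kappa=1$ and Lemma~\ref{lem:search}(d), noting that $\theta_{k+1}\lambda_{k+1}=O(\theta^2)$. For (b), use Theorem~\ref{thm:upper} with $\kappa=Cd$ and Lemma~\ref{lem:search}(c). Here $\sum_t\Pi_t\le\theta_1^{-2}+(1-\theta_1^2)^k\theta^{-2}$ and $K=O(\theta^{-2}\log(d/\epsilon))$.
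\end{proof}

With an oracle that minimizes disagreements, a single expert removes the factor $1/\theta^2$ from the term $d/\epsilon$~\cite{HR}. With a consistency oracle, each expert reduces that factor only by a constant, and $\Theta(\log(1/\theta))$ experts are necessary and sufficient to remove it.

For identical workers, there are two thresholds in the size of the crowd.

\begin{corollary}\label{cor:identical}
Fix a common noise rate $\eta\in(0,1/2)$, with bias $\theta$ and log-odds $\lambda$. Let $d\to\infty$ with $1/\epsilon\le d^{O(1)}$, and allow $d^b$ calls for a fixed $b>0$. Suppose that there are $n=\lfloor a\ln(d/\epsilon)\rfloor$ workers for a constant $a>0$.
\begin{enumerate}
\item[(a)] If $a<1/\lambda$, no number of tasks suffices.
\item[(b)] If $1/\lambda<a<1/(\theta\lambda)$, the optimal number of tasks is $(d/\epsilon)^{1+g+o(1)}$, where
\[
g=a\cdot\kl\left(\frac12+\frac1{2a\lambda}\ \middle\|\ 1-\eta\right)>0 .
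\]
\item[(c)] If $a>1/(\theta\lambda)$, it is $(d/\epsilon)^{1+o(1)}$.
\item[(d)] If $a\ge2/\theta^2$, and for all larger crowds, it is $\Omega(d/\epsilon+d\log d)$ and $O(d/\epsilon+d\log d\log(1/\epsilon))$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use $\kappa=d$ in Theorem~\ref{thm:upper} and $\kappa=d/(10\ln(4d^b))$ in Theorem~\ref{thm:lower}. In both cases $R=\kappa/\epsilon=(d/\epsilon)^{1-o(1)}$. Part (a) is then Lemma~\ref{lem:search}(a).

Under $P_+$ we have $L=e^{\lambda(2Y-n)}$, where $Y$ is binomial with parameters $n$ and $1-\eta$. In case (b), the binomial large deviation estimate shows that $P_+[L\ge R]$ and $P_+[L\ge R/2]$ are both $(d/\epsilon)^{-g+o(1)}$. In case (c), both tend to one. Lemma~\ref{lem:search}(b) gives these two parts.

For (d), use Lemma~\ref{lem:search}(d) with $k=0$, and sum the bound $S_W(p,d)=O(1/p+\log d)$ from Lemma~\ref{lem:search}(c).
\end{proof}

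For $\eta=0.3$, the thresholds are $a\approx1.18$ and $a\approx2.95$. Making every majority vote correct, as in the first baseline, needs $a\approx11.5$.

The bounds in (d) match when $\epsilon$ is constant and when $1/\epsilon\ge\log d\log\log d$. In between, they differ by at most a factor $O(\log\log d)$. In particular, a constant overhead over noise-free learning, which is the goal set in~\cite{ABHM}, is impossible for these crowds when $\epsilon$ is constant. For general crowds, we do not know whether the factor $\log(1/\epsilon)$ between Theorems~\ref{thm:upper} and~\ref{thm:lower} can be removed.

\section{Variants and extensions}

\subsection{Lower bounds without the oracle}

Theorem~\ref{thm:lower} concerns learners that treat the class as a black box. We now prove a similar bound for an explicit class and all polynomial-time learners.

Let $q$ be a prime with $d^{\Theta(1)}$ bits. For $s\in\mathbb F_q^d$, the \emph{hyperplane} concept $c_s$ is positive exactly on
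\[
V_s=\{(a,b)\in\mathbb F_q^d\times\mathbb F_q:\ b=\langle a,s\rangle\}.
\]
This class has VC dimension $d$, and Gaussian elimination implements its consistency oracle. We use the large-field version of learning parity with noise~\cite{IPS,JLS}.

\begin{assumption}[$\mathrm{LPN}_\zeta$]
Let $0<\zeta<1$ and $\mu=1/\lceil d^\zeta\rceil$. Choose $s$ uniformly. A sample is a uniform point of $V_s$ with probability $1-\mu$, and otherwise a uniform point of $\mathbb F_q^{d+1}$. Polynomial-size circuits have negligible advantage in distinguishing polynomially many samples from uniform points.
\end{assumption}

\begin{theorem}\label{thm:lpn}
Assume $\mathrm{LPN}_\zeta$. Let $d^{-O(1)}\le\epsilon\le1/20$, and let the crowd $W=W_d$ have rational noise rates and a description of polynomial length. For all large $d$, any polynomial-time algorithm that learns hyperplanes from $W$, to error $\epsilon$ with probability $3/4$ and with an efficiently evaluable output, needs
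\[
\Omega\big(d^\zeta\,S_W(\epsilon,d^\zeta/50)\big)
\]
tasks. In particular, there is no such algorithm if $\Lambda<\ln(d^\zeta/(50\epsilon))$.
\end{theorem}

If the assumption holds for every $\zeta<1$, this matches Theorem~\ref{thm:lower} for polynomial budgets, with $d$ replaced by any smaller power of $d$.

\begin{proof}
Set
\[
p=10\epsilon,\qquad\nu=\frac{2p\mu}{(1-\mu)(1-p)},\qquad\kappa=\frac p\nu\ge\frac{d^\zeta}5,\qquad r=\left\lfloor\frac1{200\mu}\right\rfloor .
\]
Suppose that the learner uses $m\le r\,S_W(p,\kappa)/400$ tasks. We derive a contradiction, and~\eqref{eq:scale} then gives the theorem.

\emph{Two experiments.} In both experiments, each example has a hidden label that is positive with probability $p$, and the crowd answers according to that label. In $\mathrm{Real}_0$, all examples are uniform points. In $\mathrm{Real}_1$, positive examples are uniform in $V_s$ instead. A uniform point lies in $V_s$ with probability $1/q$, so $\mathrm{Real}_1$ is negligibly close to a valid learning problem.

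Call an example \emph{certified} once its likelihood ratio exceeds $1/\nu$. We stop an experiment with an \emph{alarm} when $r$ examples have been certified. By Lemma~\ref{lem:sum}, an alarm has probability at most $0.01$ in $\mathrm{Real}_0$.

\emph{Simulating the crowd.} We are given challenge points, which are uniform in world $0$ and are LPN samples in world $1$. We generate each example in one of three ways:
\begin{itemize}
\item with probability $p/(1-\mu)$, take a new challenge point and flag it;
\item with probability $p\mu/(1-\mu)$, take a uniform point, flag it, and call it \emph{planted};
\item otherwise, take a uniform point and leave it unflagged.
\end{itemize}
The learner does not see the flags. A \emph{decoy} is a planted point or a noisy challenge point. In world $0$, we declare each challenge point noisy independently with probability $\mu$. Regard the flagged examples that are not decoys as positive, and all other examples as negative. In world $j$, the examples and labels then have the same law as in $\mathrm{Real}_j$. A negative example is a decoy with probability $\nu$, independently of its location.

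We answer tasks on flagged examples according to $P_+$. On unflagged examples we compensate for the decoys, using a decomposition similar to the one for private mechanisms in~\cite{KOV}. Put
\[
Q(\omega)=P_-(\omega)-\nu P_+(\omega).
\]
When a new worker is asked, the current sequence $\omega$ has two extensions, whose $Q$-values sum to $Q(\omega)$. Choose between them with probabilities proportional to $\max(Q,0)$. Initially $Q=1-\nu>0$. So $Q$ stays positive, and an unflagged example is never certified. By telescoping, it produces $\omega$ with probability at most $\max(Q(\omega),0)/(1-\nu)$. Call the resulting experiments $\mathrm{Sim}_0$ and $\mathrm{Sim}_1$.

\emph{Accuracy of the simulation.} Let $\mathrm{Bad}$ be the event that a decoy is certified. If $\omega$ has no certified prefix, a negative example produces it with probability at most
\[
\nu P_+(\omega)+Q(\omega)=P_-(\omega).
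\]
If $\omega$ has a certified prefix, a negative example can produce it only when $\mathrm{Bad}$ occurs. Positive examples are simulated exactly.

Given the examples, their labels and the learner's coins, the probability of a transcript is a product of such factors, one per example. Thus every outcome is at least as likely in $\mathrm{Real}_j$ as it is, jointly with the complement of $\mathrm{Bad}$, in $\mathrm{Sim}_j$. The total variation distance between the two experiments is therefore at most the probability of $\mathrm{Bad}$ in $\mathrm{Sim}_j$.

In $\mathrm{Sim}_0$, the kind of each flagged example is independent of the learner's view, given the flags. At most $r$ examples are certified. Hence $\mathrm{Bad}$ has probability at most $2\mu r\le0.01$, and a planted point is certified with probability at most $\mu r\le0.005$.

The simulator can observe the latter event, so by the assumption it has probability at most $0.005+o(1)$ in $\mathrm{Sim}_1$. The two kinds of decoy are equally likely and behave identically, so the first certified decoy is planted with probability $1/2$. Hence $\mathrm{Bad}$ has probability at most $0.01+o(1)$ in $\mathrm{Sim}_1$.

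Applying the assumption once more, any efficiently testable event about the learner's view and additional challenge points has probabilities within $0.02+o(1)$ in $\mathrm{Real}_0$ and $\mathrm{Real}_1$. In particular, an alarm has probability at most $0.03+o(1)$ in $\mathrm{Real}_1$.

\emph{The contradiction.} Consider the event that there is no alarm, the output labels a new challenge point positive, and it labels a new uniform point negative. In $\mathrm{Real}_0$ the two points are independent and identically distributed, so the event has probability at most $1/4$.

In $\mathrm{Real}_1$, with probability at least $0.72-o(1)$ there is no alarm and the output has error at most $\epsilon$. Such an output is positive on at least $0.9$ of $V_s$ and negative on at least $0.9-o(1)$ of the whole space. The event therefore has probability at least $0.58-o(1)$, which is a contradiction.
\end{proof}

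\subsection{Unknown noise rates}\label{sec:unknown}

The lower bounds already allow the learner to know the rates. The upper bound can do without this knowledge, at an additive cost that does not involve $d$ or $\epsilon$.

\begin{corollary}
Suppose that the learner is given only a number $\sigma>0$ with $\eta_1\ge\sigma$ and $\theta_3\ge\sigma$. Then Theorem~\ref{thm:upper} holds with a larger $C$ and $\mathrm{poly}(n,1/\sigma)$ additional tasks.
\end{corollary}

\begin{proof}
We use triangular estimation~\cite{BC}. The product of the answers of distinct workers $i$ and $j$ has mean $m_{ij}=\theta_i\theta_j$. With $O(n\rho^{-2}\log n)$ tasks, estimate all these means to within $\rho$ with probability $0.95$.

For each $i$, choose the pair $j,l\ne i$ with the largest estimate, and substitute the estimates into $\theta_i^2=m_{ij}m_{il}/m_{jl}$. Since $m_{jl}\ge\sigma^2-2\rho$, this determines $\theta_i$ to within $O(\sqrt\rho/\sigma)$. Taking $\rho$ to be a small multiple of $\sigma^4/n^2$ gives each $\eta_i$ to within $\sigma/(2n)$.

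The estimated probability of every answer sequence is now correct within a factor $2$. The same holds for $\alpha$, $\beta$ and $\tau_\pm$ of every test. Choose near-optimal tests for the estimated crowd with $\kappa/4$ in place of $\kappa$. They are feasible for the true crowd with parameter $\kappa/16$, and their cost is $O(S_W(p,\kappa))$. In Lemma~\ref{lem:weak}, set $N$ using half the estimate of $\beta$. Only constants change.
\end{proof}

\subsection{Asymmetric noise}

Suppose that each worker has separate error rates on positive and negative examples~\cite{DS}. The two labels then have different search costs $S_W^+$ and $S_W^-$.

\begin{corollary}
Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with $S_W=\max(S_W^+,S_W^-)$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:weak} used symmetry only to obtain a test for $-1$ from a test for $+1$, and we now choose the two tests separately. The proof of Theorem~\ref{thm:lower} gives the bound for $S_W^+$. Negating every concept in that proof gives the bound for $S_W^-$.
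\end{proof}

\subsection{Arbitrary noise-free learners}

Some classes have an efficient PAC algorithm but no efficient consistency oracle. Let $m_0$ be the number of clean examples that such an algorithm needs when its error and failure probability are both set to $\gamma/8$.

\begin{corollary}
For an absolute constant $C$, every crowd of strength at least $\ln(Cm_0/\epsilon)$ can learn the class with $O(\log(1/\epsilon))$ runs of this algorithm. The number of tasks is as in Theorem~\ref{thm:upper}, with $d=m_0$ and $\kappa=Cm_0$.
\end{corollary}

\begin{proof}
The search cost is finite by Lemma~\ref{lem:search}(a). Collect the pool as in Lemma~\ref{lem:weak}, with $M$ a large multiple of $m_0$. For large $C$, the pool has no wrong label with probability at least $1-\xi$.

If some label $y$ gets fewer than $M$ passes, return the constant $-y$. This happens for a heavy label with probability at most $\xi$. Otherwise use fair coins to form $m_0$ independent examples from $(\cD_++\cD_-)/2$, and run the algorithm on them. With probability at least $1-\xi$, its output errs on at most $\gamma/4$ of each $\cD_y$. The expected weighted error is at most $\gamma$, and the proof of Theorem~\ref{thm:upper} applies.
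\end{proof}

\subsection{Example-dependent noise and adversarial workers}\label{sec:massart}

Finally, suppose that worker $i$ errs on $x$ with an unknown probability $\eta_i(x)\le\eta_i$, still independently across workers and examples.

\begin{corollary}
Theorem~\ref{thm:upper} holds in this setting with each search cost replaced by its upper bound from Lemma~\ref{lem:search}(c), whenever that bound applies.
\end{corollary}

\begin{proof}
Run the test from Lemma~\ref{lem:search}(c) for the rates $\eta_i$. Survival to any given step is monotone in the answers. Reducing the noise can therefore only increase the probability of passing a correct label. It can only decrease the probability of passing a wrong label and the expected cost of testing one. No example costs more than $K$ tasks. So the cost analysis and the first three events in Lemma~\ref{lem:weak} are unaffected.

The correct members with label $y$ are now drawn from $\cD_y$ reweighted by their probability of passing. That probability lies in $[1/2,1]$, so the new distribution is at least $\cD_y/2$ as a measure. It suffices to replace $\gamma/4$ by $\gamma/8$ when applying the bound of Blumer et al.
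\end{proof}

This covers the model of Awasthi et al.~\cite{ABHM} in which a fraction $1/2+\Omega(1)$ of an unlimited pool is perfect and the other workers label by arbitrary functions. Sending each task to a new random worker gives independent errors of probability at most $1/2-\Omega(1)$. We obtain a learner that makes $O(\log(1/\epsilon))$ calls, assigns one task per worker, and uses
\[
O\big(d/\epsilon+d\log(2d)\log(1/\epsilon)\big)
\]
tasks in total.

\end{document}
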